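\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal M}
\newcommand{\DKH}{\mathsf{DKH}}
\newcommand{\FOSR}{\mathsf{FO(SR)}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cs}{\mathsf s}
\newcommand{\ca}{\mathsf a}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Distributed Knowing How is the Bisimulation-Invariant Fragment of First-Order Logic with Strategic Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We define a bisimulation for the logic of distributed knowing how. For every finite set of agents, the logic expresses exactly the bisimulation-invariant properties of states that are definable in first-order logic with a strategic reachability quantifier. This holds over all models, and also over finite models. Deciding whether two finite pointed models satisfy the same formulas is $\Pi_2^p$-complete when the agents are part of the input.
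\end{abstract}

\section{Introduction}

The logic $\DKH$ of distributed knowing how \cite{LW} describes what a group can bring about when its members pool their information and act together for several steps. It extends the single-agent logic of \cite{FHLW}. Wang and de Haan \cite{WdH} showed that its model checking problem is $\Delta_2^p$-complete. Their algorithm uses the actions of a model for one purpose only: to compute the states from which a group can force a given goal set. This raises two questions. Which features of a model can the logic observe? And which properties of those features can it express?

We answer the first question with a bisimulation in which one distributed action is matched by a whole strategy. On finite models it coincides with logical equivalence. Deciding it is $\Pi_2^p$-complete, and takes polynomial time for a fixed number of agents (Theorems~\ref{hm} and~\ref{complexity}).

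Our main result concerns the second question. Since knowing how is not first-order definable, we compare $\DKH$ with first-order logic extended by strategic reachability, written $\FOSR$. This logic has equality and quantifies over states and actions. It can also say that a group is able to reach one definable set while staying in another, and both sets may depend on parameters. We prove that a formula of $\FOSR$ in one free state variable is invariant under bisimulation iff it is equivalent to a formula of $\DKH$. The statement holds over all models, and it remains true when invariance and equivalence are both restricted to finite models (Theorem~\ref{main}). The obstacle is that $\FOSR$ is neither compact nor local. We overcome it by constructing bisimilar models in which a local change of the goal has only a local effect on the fixpoint of \cite{WdH}. In these models the fixpoint is reached after a bounded number of steps, even in the presence of parameters.

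Characterizations of this kind go back to van Benthem \cite{vB} and, for finite models, to Rosen \cite{Rosen}. Finite versions are known for multi-agent knowledge \cite{DO}, the guarded fragment \cite{Otto}, and common knowledge \cite{CO}. They cannot be taken for granted in the presence of reachability, since the analogous statement fails on finite transitive frames \cite{DO}. The theorem for coalgebraic predicate logic \cite{SPL}, whose style of quantifier we borrow, concerns one-step modalities. Bisimulations for single-agent knowing-how logics were introduced in \cite{FVW}. We know of no earlier expressive completeness theorem for strategic knowing how, even with one agent. Our proof uses Otto's finite hypergraph covers \cite{Otto}, and Section~\ref{covers} adapts his analysis of them. The treatment of actions and strategies in Section~\ref{char} is the new part.

\section{Preliminaries}

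Fix a finite nonempty set $I$ of agents and a countable set of letters. Subsets of $I$ are called groups. Formulas of $\DKH$ are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid K_G\phi\mid Kh_G\phi ,
\]
with $p$ a letter and $G$ a group. A model $\M$ has a nonempty set $S$ of states, a valuation, an equivalence relation $\sim_i$ for each agent, a set $A_G$ of atomic actions for each group, and a relation $\xrightarrow{a}$ on $S$ for each atomic action. It is required that $A_\emptyset=\emptyset$, and that $A_G\cap A_H=\emptyset$ for $G\subsetneq H$. A model is finite if it has finitely many states and actions. The classes $[s]_G$ of ${\sim_G}=\bigcap_{i\in G}{\sim_i}$ are called $G$-classes. The relation $\sim_\emptyset$ is universal.

A \emph{distributed action} $d$ of $G$ is a nonempty list of actions $a_1\in A_{H_1},\dots,a_m\in A_{H_m}$, for pairwise disjoint $H_1,\dots,H_m\subseteq G$. Its transition relation is $\bigcap_j\xrightarrow{a_j}$. The nested lists of \cite{LW} give no further relations, by Proposition~14 there. We write $d[E]$ for the set of $d$-successors of states in $E$. The action $d$ is \emph{executable} on $E$ if every state of $E$ has a $d$-successor.

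A \emph{strategy} $\sigma$ of $G$ assigns to some $G$-classes $E$ a distributed action of $G$ that is executable on $E$. An \emph{execution} is a sequence $E_0E_1\cdots$ of $G$-classes in which $E_{t+1}$ meets $\sigma(E_t)[E_t]$. It is \emph{complete} if it is infinite or ends outside the domain of $\sigma$. Write $\sem\phi$ for the set of states satisfying $\phi$. Then $K_G\phi$ holds at $s$ if $[s]_G\subseteq\sem\phi$. The formula $Kh_G\phi$ holds at $s$ if $G$ has a strategy all of whose complete executions from $[s]_G$ are finite and end in a class included in $\sem\phi$.

We mostly work with operators on sets of states.
\begin{itemize}
\item $K_G(X)$ is the union of the $G$-classes included in $X$.
\item $\Pre_G(X)$ is the union of the $G$-classes $E$ on which some distributed action $d$ of $G$ is executable with $d[E]\subseteq K_G(X)$.
\item $\Reach_G(W,X)$ is the least set $Y$ with $K_G(X)\cup(K_G(W)\cap\Pre_G(Y))\subseteq Y$.
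\item $Kh_G(X)=\Reach_G(S,X)$.
\end{itemize}
For finite models, the first assertion below is the correctness of the procedure \textsc{EvalKh} of \cite{WdH}. The others correspond to axioms of \cite{LW}.

\begin{lemma}\label{basic}
We have $\sem{Kh_G\phi}=Kh_G(\sem\phi)$. The set $Kh_G(X)$ is a union of $G$-classes and is monotone in $X$ and in $G$. Moreover, $Kh_G(X)=Kh_G(K_G(X))=Kh_G(Kh_G(X))$ and $Kh_G(\emptyset)=\emptyset$.
\end{lemma}

\begin{proof}
Compute $Kh_G(X)$ in ordinal stages, starting from $K_G(X)$. Every stage is a union of $G$-classes. Assign to each class added later an action that caused it to be added. The stage decreases along the executions of this strategy, so its complete executions from $Kh_G(X)$ are finite and end in $K_G(X)$. Conversely, from a class outside $Kh_G(X)$, every executable action may lead to another such class. From there every strategy has a complete execution that is infinite or ends in a class not included in $X$. This proves the first assertion.

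For $H\subseteq G$ we have $K_H(Y)\subseteq K_G(Y)$ and $\Pre_H(Y)\subseteq\Pre_G(Y)$, which gives monotonicity in $G$. The rest follows from the definition and from $\Pre_G(\emptyset)=\emptyset$.
\end{proof}

We also view a model as a relational structure whose elements are its states and its atomic actions. It has unary predicates for the letters and the sets $A_G$, the relations $\sim_i$, and the ternary relation $x\xrightarrow{a}y$. The logic $\FOSR$ extends two-sorted first-order logic with equality by one rule. If $\psi,\chi$ are formulas and $x,y$ are state variables, then
\[
[\psi\;\mathsf U_G\;\chi]_y(x)
\]
is a formula, which binds $y$ in $\psi$ and $\chi$. It holds if $x\in\Reach_G(\{y:\psi\},\{y:\chi\})$. All other free variables of $\psi$ and $\chi$, of either sort, act as parameters. By Lemma~\ref{basic}, every formula of $\DKH$ translates into $\FOSR$.

\section{The Bisimulation}

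Let $\M,\M'$ be models and $Z\subseteq S\times S'$. Write $Z[X]$ for the image of $X$ under $Z$. We call $Z$ a \emph{bisimulation} if every pair $(s,s')\in Z$ satisfies the following conditions for every group $G$, as well as their mirror images with $\M$ and $\M'$ exchanged.
\begin{itemize}
\item[(B1)] The states $s$ and $s'$ satisfy the same letters.
\item[(B2)] For every $t\sim_G s$ there is $t'\sim_G s'$ with $(t,t')\in Z$.
\item[(B3)] Let $d$ be a distributed action of $G$ that is executable on $E=[s]_G$, and let $O$ be the union of the $G$-classes that meet $d[E]$. Then $s'\in Kh_G(Z[O])$.
\end{itemize}
Two states are \emph{bisimilar} if some bisimulation relates them. Condition (B2) is the usual one for distributed knowledge \cite{Roe}. Condition (B3) answers one step by many, as in weak bisimulation \cite{Milner}.

\subsection{Examples}

Take one agent $i$ whose relation $\sim_i$ is the identity. Let $\M$ have transitions $s\xrightarrow{a}t\xrightarrow{b}u$, with $p$ true only at $s$ and $q$ true only at $u$. Obtain $\M'$ by adding a shortcut $s\xrightarrow{c}u$. The identity is a bisimulation, since $c$ is matched by playing $a$ and then $b$. The formula $[p(y)\;\mathsf U_{\{i\}}\;q(y)]_y(x)$ holds at $s$ in $\M'$ but not in $\M$. So $\FOSR$ can separate bisimilar states.

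In any one-agent model where $\sim_i$ is the identity and the actions are deterministic, the formula $[\top\;\mathsf U_{\{i\}}\;y=z]_y(x)$ says that $z$ is reachable from $x$. Thus $\FOSR$ expresses non-local properties such as strong connectivity.

\subsection{Correctness}

\begin{lemma}\label{invariance}
Bisimilar states satisfy the same formulas of $\DKH$.
\end{lemma}

\begin{proof}
Let $Z$ be a bisimulation and $X\subseteq S$. We show that $Z[Kh_G(X)]\subseteq Kh_G(Z[X])$. Put $R=Kh_G(Z[X])$ and $Y=\{s:Z[\{s\}]\subseteq R\}$, and let $(s,s')\in Z$. If $s\in K_G(X)$, then $[s']_G\subseteq Z[X]$ by the mirror image of (B2), so $s'\in R$. If $s\in\Pre_G(Y)$, then (B3) applies with some $O\subseteq Y$, so $s'\in Kh_G(Z[O])\subseteq Kh_G(R)=R$. Hence $K_G(X)\cup\Pre_G(Y)\subseteq Y$, and therefore $Kh_G(X)\subseteq Y$.

The lemma now follows by induction on formulas. We use (B2) for $K_G$, and the inclusion above and its mirror image for $Kh_G$.
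\end{proof}

\begin{theorem}\label{hm}
Two states of finite models are bisimilar iff they satisfy the same formulas of $\DKH$.
\end{theorem}

\begin{proof}
It remains to show that logical equivalence $Z$ is a bisimulation. Since $S'$ is finite, every $t\in S$ satisfies a formula $\chi_t$ that defines $Z[\{t\}]$ in $\M'$. Let $(s,s')\in Z$. Condition (B1) is clear. For (B2), transfer $\neg K_G\neg\chi_t$ from $s$ to $s'$. For (B3), transfer $Kh_G\bigvee_{t\in O}\chi_t$. The mirror images are symmetric.
\end{proof}

\subsection{Complexity}

Models are represented explicitly as in \cite{WdH}, with only the nonempty sets $A_G$ listed.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\underline{\textsc{EquivDKH}}\\[3pt]
\textbf{Input:} a set $I$ of agents, finite models $\M,\M'$ over $I$, and states $s\in S$, $s'\in S'$.\\
\textbf{Question:} do $s$ and $s'$ satisfy the same formulas of $\DKH$?}}
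\end{center}

\begin{theorem}\label{complexity}
The problem \textsc{EquivDKH} is $\Pi_2^p$-complete. Hardness holds even if every $\sim_i$ is the identity and only single agents have atomic actions. For a fixed number of agents, the problem is in $\mathsf P$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Start with $Z=S\times S'$ and repeatedly delete a pair that violates one of the conditions for the current $Z$. The conditions are monotone in $Z$, so no bisimilar pair is ever deleted. When no deletion is possible, $Z$ is a bisimulation. By Theorem~\ref{hm}, the answer is negative iff some sequence of deletions removes $(s,s')$.

Guess such a sequence, with a witness for each violation. A witness is a letter, a group and a state, or a group and a distributed action. It can be checked in polynomial time with an $\mathsf{NP}$ oracle, since \textsc{EvalKh} computes $Kh_G(X)$ within these resources \cite{WdH}. So inequivalence is in $\Sigma_2^p$. For a fixed number of agents there are polynomially many groups and distributed actions, and the deletion procedure runs in polynomial time.

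\emph{Lower bound.} Consider a quantified Boolean formula $\forall X\exists Y\,\Phi$ with $\Phi$ in CNF. As in \cite{WdH}, choosing a literal will exclude the bad states of the clauses it satisfies. The agents are the variables and one further agent $z$. The model $\M$ has a root $r$ and the following leaves: a state $g$, a state for each literal over $X$, a bad state $b_C$ for each clause $C$, and a bad state $b_i$ for each agent $i$. The root and each literal state have a letter of their own, and one further letter marks all bad states. Every $\sim_i$ is the identity, and all transitions start at $r$.

An agent $v\in X\cup Y$ has an action for each literal $\ell\in\{v,\neg v\}$. This action leads to all leaves except $b_v$, the states $b_C$ with $\ell\in C$, and, if $v\in X$, the state of the opposite literal. Agent $z$ has one action $n$, which leads to all leaves except $b_z$. The model $\M^+$ gives $z$ a second action $c$, which leads to all leaves except $b_z$ and the states $b_C$. Every distributed action may lead to $g$, so it is executable at $r$. We show that the two roots are equivalent iff $\forall X\exists Y\,\Phi$ is true.

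Suppose it is true. Let $Z$ relate the states of $\M^+$ and $\M$ that carry the same letters. The only condition that needs an argument is (B3) for a distributed action $d$ containing $c$. If some agent $i$ takes no part in $d$, then $b_i\in O$, so $Z[O]$ contains all bad states. Replacing $c$ by $n$ then gives a matching action. Otherwise $d$ selects an assignment to $X$, and $O$ consists of $g$ and the states of the true literals. Extend this assignment to one satisfying $\Phi$. Together with $n$, it gives an action of $\M$ with outcome set $O$. So $Z$ is a bisimulation.

Suppose instead that an assignment $\beta$ to $X$ has no satisfying extension. Let $\chi$ define the set consisting of $g$ and the states of the literals true under $\beta$. Then $Kh_I\chi$ holds at the root of $\M^+$, by using $c$. In $\M$ it would require a distributed action that excludes all bad states and all literals false under $\beta$. Such an action involves every agent and selects a satisfying extension of $\beta$, which is impossible.
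\end{proof}

\section{The Covers}\label{covers}

This section involves no actions. We show that first-order formulas in one variable become epistemic formulas in suitable covers. The use of convex sets and free extensions comes from \cite{Otto}. We give a proof because we need the statement at every point, uniformly over all sufficiently good covers.

\subsection{The construction}

Fix a finite set $J$ of \emph{colours}. A \emph{frame} $F$ is a nonempty set of \emph{points} with unary predicates and with equivalence relations $\sim_j$, for $j\in J$, whose intersection is the identity. For $\alpha\subseteq J$ put ${\sim_\alpha}=\bigcap_{j\in\alpha}{\sim_j}$. \emph{Epistemic formulas} are built from the predicates by Boolean connectives and the modalities $K_\alpha$, including $K_\emptyset$. We regard them as first-order formulas in one variable. The \emph{theory} of a point is the set of epistemic formulas it satisfies.

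A \emph{vertex} of colour $j$ is a pair $(j,[e]_j)$. We identify a point with its set of $|J|$ vertices. In the graph $\Gamma(F)$, distinct vertices are adjacent if they lie in a common point. Adjacent vertices have different colours, so a clique has at most $|J|$ vertices. A vertex can be represented by any point containing it. First-order statements about $\Gamma(F)$ are therefore first-order statements about $F$.

A \emph{cover} is a map $\pi:\hat F\to F$ between frames such that $e$ and $\pi(e)$ satisfy the same predicates and $\pi$ maps $[e]_\alpha$ onto $[\pi(e)]_\alpha$, for all $e$ and $\alpha$. A cover is surjective, preserves theories, and induces a map on vertices. It is \emph{$N$-good} if the following hold.
\begin{itemize}
\item[(G1)] Every clique of $\Gamma(\hat F)$ lies in a point.
\item[(G2)] $\Gamma(\hat F)$ has no induced cycle of length between $4$ and $N$.
\item[(G3)] For all $e\in\hat F$ and $j\in J$, at least $N$ points $e'\sim_{J\setminus\{j\}}e$ have $\pi(e')=\pi(e)$.
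\end{itemize}

We use the following theorem of Otto \cite{Otto}. For every finite hypergraph $\mathcal H$ and every $N$, there are a finite hypergraph $\hat{\mathcal H}$ and a map $h$ from its vertices onto those of $\mathcal H$ with three properties.
\begin{itemize}
\item[(i)] The map $h$ sends each hyperedge bijectively onto a hyperedge.
\item[(ii)] For all hyperedges $e$ of $\hat{\mathcal H}$ and $f$ of $\mathcal H$, some hyperedge $e'$ has $h(e')=f$ and $h(e\cap e')=h(e)\cap f$.
\item[(iii)] In the graph joining vertices of a common hyperedge of $\hat{\mathcal H}$, every clique of size at most $N$ lies in a hyperedge, and there is no induced cycle of length between $4$ and $N$.
\end{itemize}

\begin{lemma}\label{exist}
Every frame has an $N$-good cover for every $N\ge1$. The cover can be chosen finite if the frame is finite.
\end{lemma}

\begin{proof}
We may assume $N\ge|J|$. Let $F_1=F\times\{1,\dots,N\}^J$, where $(e,u)\sim_j(e',u')$ iff $e\sim_je'$ and $u_j=u'_j$. With the predicates pulled back, the projection to $F$ is a cover satisfying (G3). Regard the points of $F_1$ as hyperedges.

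If $F$ is finite, apply Otto's theorem to $F_1$. Take the new hyperedges as points, and pull back colours and predicates. Let $\sim_j$ mean sharing the vertex of colour $j$. By (i) and (ii), this is a cover of $F$ satisfying (G3). Property (iii) gives (G1) and (G2).

If $F$ is infinite, use the tree of finite sequences $f_0\cdots f_n$ of points of $F_1$ with a fixed first entry. Give each sequence a copy of $f_n$. This copy shares the vertices of $f_{n-1}\cap f_n$ with the copy at the parent and is fresh otherwise. Then (i) and (ii) hold. The copies are cliques that form the bags of a tree decomposition, so (iii) holds too.
\end{proof}

\subsection{Correctness}

Fix finitely many predicates. Let $T$ be the first-order theory of the frames with these three properties:
\begin{itemize}
\item every clique lies in a point;
\item the graph is chordal, that is, it has no induced cycle of length at least $4$;
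\item if a point $e$ satisfies an epistemic formula $\delta$ and $j\in J$, then infinitely many points $e'\sim_{J\setminus\{j\}}e$ satisfy $\delta$.
\end{itemize}
Each finite part of $T$ holds in all $N$-good covers once $N$ is large enough. Call a set of vertices \emph{convex} if it includes every induced path whose ends it contains.

\begin{lemma}\label{chordal}
In a model of $T$ the following hold.
\begin{itemize}
\item[(a)] Two vertices are joined by finitely many induced paths of each length.
\item[(b)] Let $Q$ be convex, and let $D$ be finite and disjoint from $Q$. Then $D$ can be listed as $v_1,\dots,v_m$ so that the neighbours of each $v_t$ in $Q\cup\{v_1,\dots,v_{t-1}\}$ form a clique.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u,v$ be distinct and nonadjacent. Let $x\neq x'$ be the second vertices of two induced paths from $u$ to $v$. Then $x$ and $x'$ are joined by a walk whose interior avoids $u$ and its neighbours. If they were nonadjacent, a shortest such walk would form with $u$ an induced cycle of length at least $4$. So the possible second vertices form a clique, and there are at most $|J|$ of them. Now use induction on the length.

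(b) By induction it suffices to find the last vertex. Let $D_0$ be a connected component of $D$, and let $C$ be the set of its neighbours in $Q$. Two nonadjacent vertices of $C$ would be joined by an induced path through $D_0$, so $C$ is a clique. By Dirac's lemma \cite{Dirac}, the finite chordal graph on $D_0\cup C$ is complete or has two nonadjacent vertices whose neighbourhoods are cliques. In both cases, some $v\in D_0$ has a clique as its neighbourhood in $D_0\cup C$. This vertex has no other neighbours in $Q\cup D$.
\end{proof}

The next lemma lets us move a point away from a given set while keeping some of its vertices.

\begin{lemma}\label{free}
In an $\aleph_1$-saturated model of $T$, let $e$ be a point, $C\subseteq e$, and $P$ a countable set of vertices. Then there is a point $e^*\supseteq C$ with the same theory as $e$ such that every path from $e^*\setminus C$ to $P$ meets $C$.
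\end{lemma}

\begin{proof}
By saturation, it suffices to treat a finite $P$, one formula $\delta$ true at $e$, and paths of length less than some $r$. For a vertex $x\notin C$, let $\lambda(x)$ be the least length of a path from $x$ to $P$ avoiding $C$, truncated at $r$. Among the points that include $C$ and satisfy $\delta$, choose $e^*$ maximizing $\sum_{x\in e^*\setminus C}\lambda(x)$. We show that every term equals $r$. Otherwise, choose $u\in e^*\setminus C$ with $\lambda(u)<r$ minimal, and put $B=e^*\setminus\{u\}$.

There are infinitely many vertices $u'$ such that $B\cup\{u'\}$ is a point satisfying $\delta$. They lie in different components of the graph with $B$ removed. Indeed, suppose that an induced path avoiding $B$ joins two of them. Each vertex of $B$ is adjacent to both ends, and hence to the whole path by chordality. Then $B$ and one edge of the path form a clique of size $|J|+1$, which is impossible.

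So we can choose $u'$ whose component misses $P$. A path from $u'$ to $P$ that avoids $C$ must pass through $B\setminus C$. Hence $\lambda(u')\ge\lambda(u)+1$, and $B\cup\{u'\}$ contradicts the choice of $e^*$.
\end{proof}

\begin{lemma}\label{qe}
For every first-order formula $\theta(x)$ about frames, there are an epistemic formula $\delta$ and a number $N$ such that $\theta$ and $\delta$ are equivalent in all $N$-good covers.
\end{lemma}

\begin{proof}
We show that points of $\aleph_1$-saturated models $F,F'$ of $T$ that have the same theory satisfy the same first-order formulas. Every model has an $\aleph_1$-saturated elementary extension, and epistemic formulas are closed under Boolean connectives. Compactness then makes $\theta$ equivalent to an epistemic formula modulo a finite part of $T$, which proves the lemma.

The \emph{type} of a clique $C$ consists of its colours and the epistemic formulas true at some point including $C$. The empty clique is allowed. If two points have the same theory, then their subsets with colour set $\alpha$ have the same type, because of $K_\alpha$. If $C$ and $C'$ have the same type and $f\supseteq C$ is a point, then by saturation some point $f'\supseteq C'$ has the same theory as $f$.

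A \emph{match} is an isomorphism $h:Q\to Q'$ between the subgraphs induced on countable convex sets of $F$ and $F'$ that preserves the types of all cliques. Two points with the same theory give a match, since cliques are convex. A match sends points included in $Q$ to points, and it preserves all atomic formulas about them. By symmetry and the back-and-forth theorem, it suffices to extend $h$ to a match whose domain includes a given point $e$.

Let $R$ be the least convex set including $Q\cup e$. It is countable by Lemma~\ref{chordal}(a). We seek an extension $g$ of $h$ to $R$ with two properties.
\begin{itemize}
\item[(1)] It preserves colours, distinctness, adjacency, nonadjacency and the types of cliques.
\item[(2)] For all $u,v\in R$ and all $r$, every induced path of length $r$ from $g(u)$ to $g(v)$ is the image of one of the finitely many such paths from $u$ to $v$.
\end{itemize}
Such a $g$ is a match, since (2) makes its image convex. These are countably many first-order conditions with parameters in $Q'$. By saturation, it suffices to satisfy those that involve only $Q\cup D$, for a finite $D\subseteq R\setminus Q$. For this it is enough to define $g$ on $Q\cup D$ so that (1) holds and the image is convex.

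List $D$ as in Lemma~\ref{chordal}(b), and add its vertices in that order. Let $P$ be the current convex image, $v$ the next vertex, and $C$ the clique of its earlier neighbours. Choose a point $f\supseteq C\cup\{v\}$. Some point including $g(C)$ has the same theory as $f$. By Lemma~\ref{free}, we can choose such a point $f^*$ so that every path from $f^*\setminus g(C)$ to $P$ meets $g(C)$. Let $g(v)$ be the vertex of $f^*$ with the colour of $v$.

Then $g(v)\notin P$, and its neighbours in $P$ are exactly $g(C)$. The new cliques are corresponding subsets of $f$ and $f^*$, so (1) is maintained. An induced path from $g(v)$ to $P$ meets $g(C)$, and it must do so at its second vertex. The rest of the path lies in $P$ by convexity. Hence $P\cup\{g(v)\}$ is convex.
\end{proof}

\section{The Characterization}\label{char}

We encode a model as a frame, pass to a good cover, and decode the cover as a new model. The new model is bisimilar to the old one, and strategic reachability is first-order definable in it.

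\subsection{The construction}

An \emph{ability} of $\M$ is a triple $(G,E,X)$, where $G$ is a nonempty group, $E$ is a $G$-class, $X\subseteq S$, and $E\subseteq Kh_G(X)$. By Lemma~\ref{basic}, the set $X$ is nonempty.

\paragraph{Frame}
The frame $F(\M)$ has colours $J=I\cup\{\cs,\ca\}$. It has three kinds of points, which we describe by their \emph{public} vertices.
\begin{itemize}
\item A state $s$ has the vertex $[s]_i$ of colour $i$ for each $i\in I$, and the vertex $s$ of colour $\cs$.
\item An ability $b=(G,E,X)$ has, for each $i\in G$, the $\sim_i$-class including $E$ as its vertex of colour $i$. It also has the vertex $b$ of colour $\ca$.
\item An \emph{outcome pair} $(b,x)$, where $b=(G,E,X)$ and $x\in X$, has the vertex $b$ of colour $\ca$ and the vertex $x$ of colour $\cs$.
\end{itemize}
In each remaining colour, a point has a private vertex that belongs to no other point. The predicates are the letters, which hold at states as in $\M$, a predicate for the states, and a predicate for the abilities of each group. On states, $\sim_i$ is the relation of $\M$. A state $s$ satisfies $s\sim_G(G,E,X)$ iff $s\in E$.

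\paragraph{Model}
Let $\pi:\hat F\to F(\M)$ be an $N$-good cover with $N\ge5$. We define a model $\hat\M$, which we call an \emph{$N$-good model over $\M$}. Its set $\hat S$ of states consists of the points over states. It inherits the relations $\sim_i$ and the letters from $\hat F$. Its set $A_G$ consists of the points over abilities of $G$. For $a\in A_G$ put
\[
\Out(a)=\{x\in\hat S: a\sim_{\ca}o\sim_{\cs}x\text{ for some point }o\},
\]
and let $s\xrightarrow{a}x$ iff $s\sim_Ga$ and $x\in\Out(a)$.

The model $\hat\M$ is defined in $\hat F$ by fixed first-order formulas. It can be chosen finite when $\M$ is finite, by Lemma~\ref{exist}. The definition of a cover gives the following facts.
\begin{itemize}
\item[(C1)] The map $\pi$ sends each $G$-class of $\hat\M$ onto a $G$-class of $\M$.
\item[(C2)] If $\pi(a)=(G,E,X)$, then $\pi$ maps $\Out(a)$ onto $X$, and $\pi(s)\in E$ for every state $s\sim_Ga$.
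\item[(C3)] If $(G,E,X)$ is an ability and $\pi(s)\in E$, then some action over this ability is executable on $[s]_G$.
\end{itemize}

\paragraph{Distance}
A vertex of $\hat F$ is public if its image is. Let $\Gamma^+$ be the subgraph of $\Gamma(\hat F)$ induced on the public vertices. An \emph{outcome edge} is an edge of $\Gamma^+$ between the colours $\ca$ and $\cs$. We measure distances in $\Gamma^+$, giving weight $2$ to outcome edges and weight $1$ to all other edges.

A state is located at its vertex of colour $\cs$, and an action at its vertex of colour $\ca$. For $G\ne\emptyset$, two states of one $G$-class are at distance at most $2$. If $s\xrightarrow{a}x$, then $a$ is at distance at most $2$ from each of $s$ and $x$.

\subsection{Correctness}

\begin{lemma}\label{bridge}
No cycle of $\Gamma^+$ with at most $N$ edges contains an outcome edge. Consequently, a distributed action of $\hat\M$ with at least two components has no transitions.
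\end{lemma}

\begin{proof}
A cycle through a given edge with as few edges as possible is induced. If it has at most $N$ edges, it is a triangle by (G2), and it lies in a point by (G1). For an outcome edge, the image of this point has three public vertices, including vertices of colours $\ca$ and $\cs$. The frame $F(\M)$ has no such point.

Now suppose that $s\xrightarrow{a}x$ and $s\xrightarrow{a'}x$, where $a\in A_H$, $a'\in A_{H'}$ and $H\cap H'=\emptyset$. The actions lie over different abilities, so their locations differ. Choose $i\in H$ and $i'\in H'$. The locations of $a,x,a'$, followed by the vertices of $s$ of colours $i'$ and $i$, form a $5$-cycle through an outcome edge. This is impossible.
\end{proof}

\begin{lemma}\label{bisimilar}
The restriction of $\pi$ to $\hat S$ is a bisimulation between $\hat\M$ and $\M$.
\end{lemma}

\begin{proof}
Condition (B1) holds by definition, and (C1) gives (B2) in both directions.

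For (B3), consider a distributed action of $G$ that is executable on $[s]_G$ in $\hat\M$. By Lemma~\ref{bridge} it is one action $a$, lying over some $(H,E,X)$ with $H\subseteq G$. By (C2) and Lemma~\ref{basic},
\[
\pi(s)\in E\subseteq Kh_H(X)\subseteq Kh_G(\pi[O]).
\]
For the mirror image, let $d$ be executable on $E=[\pi(s)]_G$ in $\M$, with $O$ as in (B3). Then $(G,E,O)$ is an ability. By (C3) and (C2), some action is executable on $[s]_G$ and leads into $\pi^{-1}(O)$. This set is a union of $G$-classes, so $s\in Kh_G(\pi^{-1}(O))$.
\end{proof}

The next lemma is the heart of the proof. Consider a goal that is lifted from $\M$, except near a few vertices. Far from these vertices, whatever can be achieved can be achieved in one step. The exception cannot spread, because each action has many separate copies of each of its outcomes.

\begin{lemma}\label{bounded}
Let $k,r\ge0$, $\rho=r+6$, $L=2\rho+1$ and $N\ge3(k+1)L$. Let $\hat\M$ be an $N$-good model over $\M$, and let $P$ be a set of at most $k$ public vertices. Let $X\subseteq S$ and $W,Y\subseteq\hat S$. Suppose that $Y$ and $\pi^{-1}(X)$ agree on the states at distance greater than $r$ from $P$. For a group $G$, put
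\[
Y_0=K_G(Y),\qquad Y_{t+1}=Y_t\cup\bigl(K_G(W)\cap\Pre_G(Y_t)\bigr).
\]
Then $\Reach_G(W,Y)=Y_{kL+1}$.
\end{lemma}

\begin{proof}
The empty group has no actions, so assume $G\ne\emptyset$. Put $R=Kh_G(X)$, computed in $\M$. Call a state of $\hat\M$ \emph{near} if its distance from $P$ is at most $\rho$, and \emph{far} otherwise. Let $U$ consist of $\pi^{-1}(R)$ and all near states. The \emph{rank} of a state is the least $t$ for which it belongs to $Y_t$, if there is one.

\medskip\noindent\emph{Step 1: every $Y_t$ is included in $U$.}
Let $s\in Y_0$ be far. Its whole class is at distance greater than $r$ from $P$, so the class is included in $\pi^{-1}(X)$. By (C1), we get $\pi(s)\in K_G(X)\subseteq R$. Thus $Y_0\subseteq U$.

It remains to show that $\Pre_G(U)\subseteq U$. Let $s\in\Pre_G(U)$ with $\pi(s)\notin R$. Some action $a$ is executable on $[s]_G$ with $\Out(a)\subseteq U$. Write $\pi(a)=(H,E,X')$, where $H\subseteq G$. If $X'\subseteq R$, then $\pi(s)\in Kh_H(X')\subseteq Kh_G(R)=R$, contrary to assumption. So there is $x\in X'\setminus R$.

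Let $v$ be the location of $a$. Some point over the outcome pair $(\pi(a),x)$ contains $v$. By (G3) for the colour $\cs$, there are $N$ outcome edges from $v$ to distinct vertices over $x$. Since $\pi$ is a cover, each of these vertices is the location of a state over $x$. That state belongs to $\Out(a)$ but not to $\pi^{-1}(R)$, so it is near. As $N>k$, two of the vertices, say $u_1$ and $u_2$, are within distance $\rho$ of the same $p\in P$.

Take paths of weight at most $\rho$ from $p$ to $u_1$ and to $u_2$. If both avoided $v$, we would obtain a cycle through an outcome edge with at most $2\rho+2\le N$ edges. This contradicts Lemma~\ref{bridge}. So one of the paths passes through $v$. Its part after $v$ is an outcome edge or has at least two edges, so it has weight at least $2$. Hence $v$ is within distance $\rho-2$ of $p$, and $s$ is near.

\medskip\noindent\emph{Step 2: every state of rank at least $2$ is near.}
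Suppose that such a state $s$ is far. Then $s\in K_G(W)$, and $\pi(s)\in R$ by Step~1. By Lemma~\ref{basic}, the triple $(G,[\pi(s)]_G,K_G(X))$ is an ability. By (C3), an action $a$ over it is executable on $[s]_G$. Every state in the $G$-class of an outcome of $a$ lies over $X$ and within distance $6$ of $s$. It is therefore at distance greater than $r$ from $P$, and it belongs to $Y$. Thus $\Out(a)\subseteq Y_0$ and $s\in Y_1$, a contradiction.

\medskip\noindent\emph{Step 3: no state has rank $m=kL+2$.}
Each $Y_t$ is a union of $G$-classes. So a state of rank $t\ge2$ can execute an action whose outcomes all lie in $Y_{t-1}$, but not all in $Y_{t-2}$. From a state of rank $m$ we would obtain
\[
s_m\xrightarrow{a_m}s_{m-1}\xrightarrow{a_{m-1}}\cdots\xrightarrow{a_3}s_2,
\]
where $s_t$ has rank $t$ and the greatest rank in $\Out(a_t)$ is $t-1$. The set $\Out(a)$ depends only on the location of $a$, so the actions $a_t$ have distinct locations. Each transition gives a walk of three edges in $\Gamma^+$. It goes from $s_t$ through a vertex with a colour in $I$ to $a_t$, and then along an outcome edge to $s_{t-1}$. These outcome edges are pairwise distinct.

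By Step~2, the $k+1$ states $s_2,s_{2+L},\dots,s_{2+kL}$ are near. If $P$ is empty, this is already a contradiction. Otherwise two of them are within distance $\rho$ of the same vertex of $P$, so a walk with at most $2\rho$ edges joins them. The displayed sequence joins them by a second walk. That walk has at most $3kL$ edges and uses at least $L>2\rho$ outcome edges, each once. One of these edges is absent from the first walk. Together the two walks form a closed walk with at most $3kL+2\rho\le N$ edges that uses this edge exactly once. It contains a cycle through that edge, contrary to Lemma~\ref{bridge}.

\medskip
Hence $Y_{kL+2}=Y_{kL+1}$, and this set is the least fixpoint.
\end{proof}

\begin{lemma}\label{collapse}
For every formula $\phi$ of $\FOSR$, there are a first-order formula and a number $N$ such that the two formulas are equivalent in all $N$-good models.
\end{lemma}

\begin{proof}
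We use induction on $\phi$, increasing $N$ as needed. The only nontrivial case is $[\psi\;\mathsf U_G\;\chi]_y(x)$. We may assume that $\psi$ and $\chi=\chi(y,z_1,\dots,z_k)$ are first-order.

Gaifman's locality theorem \cite{Gaifman} gives a number $\lambda$ and a finite set $\Theta$ of first-order formulas $\theta(y)$ with the following property. In every structure and for all parameters $\bar c$, some $\theta\in\Theta$ agrees with $\chi(y,\bar c)$ on all $y$ at Gaifman distance greater than $\lambda$ from $\bar c$. This form of the theorem holds because the relevant neighbourhood of such a tuple $(y,\bar c)$ is the disjoint union of the neighbourhoods of $y$ and of $\bar c$.

Each $\theta\in\Theta$ translates into a first-order formula about $\hat F$. By Lemma~\ref{qe}, it is equivalent to an epistemic formula when $N$ is large. It then defines a set of states of the form $\pi^{-1}(X)$. Elements that are adjacent in the Gaifman graph of $\hat\M$ are at distance at most $4$ in our sense. So Lemma~\ref{bounded} applies with $r=4\lambda$, with the locations of the parameters as $P$, and with the sets defined by $\psi$ and $\chi$ as $W$ and $Y$.

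The resulting number $kL+1$ of steps depends only on the formula. The operators $K_G$ and $\Pre_G$ are first-order definable, so we can write out these steps in first-order logic.
\end{proof}

We now return from frames to $\DKH$. An epistemic formula can move backwards from a state to an ability that has it as an outcome. This reveals nothing new, because the goal of an ability can always be enlarged.

\begin{lemma}\label{back}
For every epistemic formula $\delta$ there is a formula $\delta'$ of $\DKH$ such that $F(\M),s\models\delta$ iff $\M,s\models\delta'$, for all models $\M$ and states $s$.
\end{lemma}

\begin{proof}
Consider only the letters occurring in $\delta$, and let $m$ be its modal depth. Write $s\equiv_ns'$ if $s$ and $s'$ agree on all formulas of $\DKH$ of modal depth at most $n$. This relation has finitely many classes, and each is defined by a formula of depth at most $n$. It suffices to show that states related by $\equiv_{2m+1}$ agree on $\delta$.

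Let $\M,\M'$ contain two such states. By using $K_\emptyset$, we see that both models realize the same $\equiv_n$-classes for all $n\le2m$. For these $n$, relate points of $F(\M)$ and $F(\M')$ as follows.
\begin{itemize}
\item For states, $s\approx_ns'$ iff $s\equiv_ns'$.
\item For abilities, $(G,E,X)\approx_n(G,E',X')$ iff some state of $E$ is $\equiv_n$-related to some state of $E'$, and $X,X'$ meet the same $\equiv_n$-classes.
\item For outcome pairs, $(b,x)\approx_n(b',x')$ iff $b\approx_nb'$ and $x\equiv_nx'$.
\end{itemize}
Related points satisfy the same predicates, and $\approx_{n+1}$ refines $\approx_n$.

Let $n+2\le2m$. Suppose that $b=(G,[t]_G,X)$ is an ability and $t\equiv_{n+1}t'$. Let $\chi$ define the union of the $\equiv_n$-classes that meet $X$, and let $X'$ be its extension in $\M'$. The formula $Kh_G\chi$ holds at $t$, and hence at $t'$. So $b'=(G,[t']_G,X')$ is an ability with $b\approx_nb'$. We call it the \emph{copy of $b$ at $t'$}.

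We claim that if $e\approx_{n+2}e'$ and $e\sim_\alpha f$, then there is $f'\sim_\alpha e'$ with $f\approx_nf'$. For $f=e$ take $f'=e'$. Otherwise $e$ and $f$ share only public vertices, and one of four cases applies.
\begin{itemize}
\item $\emptyset\ne\alpha\subseteq I$. Each of $e,f$ is a state, or an ability whose group includes $\alpha$. There are states $s\sim_\alpha e$ and $s'\sim_\alpha e'$ with $s\equiv_{n+2}s'$. Let $t=f$ if $f$ is a state, and otherwise choose $t$ in the class of the ability $f$. Then $t\sim_\alpha s$, so there is $t'\sim_\alpha s'$ with $t\equiv_{n+1}t'$. Take $t'$, or the copy of $f$ at $t'$.
\item $\alpha=\{\cs\}$. The vertices of colour $\cs$ of $e$ and $e'$ are states $x\equiv_{n+2}x'$. If $f=x$, take $x'$. If $f=(b,x)$, choose $t$ in the class of $b$ and any $t'\equiv_{n+1}t$. The goal of the copy $b'$ of $b$ at $t'$ contains $x'$, so we can take $(b',x')$.
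\item $\alpha=\{\ca\}$. The vertices of colour $\ca$ of $e$ and $e'$ are abilities $b\approx_{n+2}b'$. If $f=b$, take $b'$. If $f=(b,x)$, take $(b',x')$ for some $x'\equiv_nx$ in the goal of $b'$.
\item $\alpha=\emptyset$. Every state has an $\equiv_{n+1}$-related state in $\M'$. Hence every ability has a copy, and every outcome pair has a partner as in the second case.
\end{itemize}
The same holds with the two models exchanged. By induction on epistemic formulas, points related by $\approx_{2j}$ agree up to modal depth $j$, for all $j\le m$. In particular, the two given states agree on $\delta$.
\end{proof}

A formula $\phi(x)$ is \emph{invariant} over a class of models if it has the same truth value at any two bisimilar states of models in the class. We can now prove the main result.

\begin{theorem}\label{main}
Fix a finite nonempty set of agents. Let $\mathcal C$ be the class of all models or the class of all finite models. Let $\phi(x)$ be a formula of $\FOSR$ whose only free variable is the state variable $x$. Then $\phi$ is invariant over $\mathcal C$ iff it is equivalent over $\mathcal C$ to a formula of $\DKH$.
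\end{theorem}

\begin{proof}
($\Leftarrow$): This is Lemma~\ref{invariance}.

($\Rightarrow$): By Lemma~\ref{collapse}, the formula $\phi$ is equivalent to a first-order formula in all sufficiently good models. Translate that formula into one about the cover $\hat F$. Lemma~\ref{qe} replaces it by an epistemic formula $\delta$, and Lemma~\ref{back} gives a formula $\delta'$ of $\DKH$. Fix $N$ large enough for Lemmas~\ref{collapse} and~\ref{qe}.

Let $\M\in\mathcal C$ and $s\in S$. By Lemma~\ref{exist}, there is an $N$-good model $\hat\M\in\mathcal C$ over $\M$. Choose $\hat s$ with $\pi(\hat s)=s$. Then
\[
\M\models\phi(s)\iff\hat\M\models\phi(\hat s)\iff\hat F,\hat s\models\delta\iff F(\M),s\models\delta\iff\M,s\models\delta'.
\]
The first equivalence uses invariance and Lemma~\ref{bisimilar}. The third holds because covers preserve theories.
\end{proof}

\section{Conclusion and Future Work}

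The modalities $K_G$ and $Kh_G$ suffice for every bisimulation-invariant property of states in $\FOSR$, over all models and over finite models. On finite models the bisimulation is logical equivalence, and deciding it is $\Pi_2^p$-complete.

Our proof uses compactness and gives no explicit bound on the size of the resulting formula. It would be useful to know the cost of the translation. Also, Theorem~\ref{main} does not extend to monadic second-order logic, which defines common knowledge. We leave open whether the invariant fragment of that logic over finite models is the fixpoint extension of $\DKH$.

\begin{thebibliography}{99}

\bibitem{vB} J. van Benthem (1983): \emph{Modal Logic and Classical Logic}. Bibliopolis.

\bibitem{CO} F. Canavoi \& M. Otto (2017): \emph{Common Knowledge and Multi-Scale Locality Analysis in Cayley Structures}. In: Proceedings of LICS 2017.

\bibitem{DO} A. Dawar \& M. Otto (2009): \emph{Modal Characterisation Theorems over Special Classes of Frames}. Annals of Pure and Applied Logic 161(1), pp. 1--42.

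\bibitem{Dirac} G. A. Dirac (1961): \emph{On Rigid Circuit Graphs}. Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg 25, pp. 71--76.

\bibitem{FHLW} R. Fervari, A. Herzig, Y. Li \& Y. Wang (2017): \emph{Strategically Knowing How}. In: Proceedings of IJCAI 2017. arXiv:1705.05254.

\bibitem{FVW} R. Fervari, F. R. Vel\'azquez-Quesada \& Y. Wang (2022): \emph{Bisimulations for Knowing How Logics}. The Review of Symbolic Logic 15(2).

\bibitem{Gaifman} H. Gaifman (1982): \emph{On Local and Non-Local Properties}. In: Proceedings of the Herbrand Symposium, North-Holland, pp. 105--135.

\bibitem{LW} B. Liu \& Y. Wang (2025): \emph{Distributed Knowing How}. In: Proceedings of TARK 2025, EPTCS 437, pp. 80--97.

\bibitem{Milner} R. Milner (1989): \emph{Communication and Concurrency}. Prentice Hall.

\bibitem{Otto} M. Otto (2012): \emph{Highly Acyclic Groups, Hypergraph Covers, and the Guarded Fragment}. Journal of the ACM 59(1), article 5.

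\bibitem{Roe} F. Roelofsen (2007): \emph{Distributed Knowledge}. Journal of Applied Non-Classical Logics 17(2), pp. 255--273.

\bibitem{Rosen} E. Rosen (1997): \emph{Modal Logic over Finite Structures}. Journal of Logic, Language and Information 6(4), pp. 427--439.

\bibitem{SPL} L. Schr\"oder, D. Pattinson \& T. Litak (2017): \emph{A Van Benthem/Rosen Theorem for Coalgebraic Predicate Logic}. Journal of Logic and Computation 27(3).

\bibitem{WdH} Z. Wang \& R. de Haan (2026): \emph{The Model Checking Problem for Distributed Knowing How is $\Delta_2^p$-Complete}. arXiv:2606.26709.

\end{thebibliography}

\end{document}
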